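# Which Static Curves Are Optimally Efficient?

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker is optimally efficient in the sense of Glosten and Milgrom if every trade executes at the conditional expectation of the asset's value. Nadkarni, Kulkarni and Viswanath achieved this with adaptive curves, and found a price model in which constant mean curves achieve it in a small-volatility limit. We ask which static curves achieve it exactly, under any price dynamics at all. We consider fee-free two-asset curves with finite reserves and liquidity at every price, facing traders with lognormal noise.

Our main theorem classifies the curves that admit such dynamics at every noise level. They are the aggregates of constant mean (Balancer) pools, together with an explicit family of algebraic exceptions. For one constant mean pool we give the price jumps in closed form, and show that their law is unique exactly when the weight is irrational. At a single noise level we prove necessary conditions. They exclude StableSwap and the logarithmic market scoring rule, and they cap depth at four times that of a constant product pool of equal value. Finally, no static curve is optimally efficient if the external price process is independent of the traders' noise.

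## 1 Introduction

Most decentralized exchanges trade along a curve that is fixed when the pool is created. The curve determines the average price of a trade from its starting and ending marginal prices. A competitive market maker in the model of Glosten and Milgrom [10] sets the same average price by Bayes' rule. It is natural to ask when the two rules coincide.

**Implied dynamics.** Nadkarni, Kulkarni and Viswanath [16] derived a differential equation linking a market maker's posterior mean to its zero-profit demand curve. They also read this equation backwards: a static curve determines the posterior mean that would justify it. For the curve $x^\theta y^{1-\theta}=k$, they proposed a lognormal model that produces this posterior mean in a limit [16, Theorem 5]. From it they drew three conditions for the optimality of static curves:

1. The volatility $\sigma$ between trades vanishes.
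2. The trader noise $\eta$ satisfies $\eta^2=\sigma^2(1/\theta-1)$.
3. The external price reacts to the pool.

**The missing step.** The reversed equation returns a function for every curve, but that function need not be the posterior mean of any belief. If it is not, then no assumption on volatility, block times or feedback can make the curve optimal. We call a curve *rationalizable* when suitable beliefs exist, and we study which curves are.

### 1.1 Our contributions

All results concern the fee-free curves of Section 3 and lognormal trader noise, except where additive noise is specified.

**Classification** (Section 5.1). A curve is rationalizable at every noise level if and only if it is an aggregate of constant mean pools, or a finite signed combination of pools with rational weights that passes an explicit coefficient test (Theorem 4). We assume no smoothness, symmetry or scale invariance.

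**Exact dynamics for constant mean pools** (Section 5.2). We give an explicit jump law for every weight and noise level. It is the only such law if and only if the weight is irrational (Theorem 5).

**Obstructions at one noise level** (Section 5.3). A curve that is rationalizable at even one noise level is analytic, has reserves that grow at least like a power of the price, and has bounded concentration of liquidity (Theorem 6). With additive Gaussian noise and real-valued prices, only linear demand is rationalizable (Theorem 7).

**Curves used in practice** (Section 6). We decide the question for several standard curves. For example, $x^\rho+y^\rho=1$ with $0\ne\rho<1$ is rationalizable exactly when $\rho\in\{-1,-\frac12,-\frac13,\dots\}$ (Corollary 8).

**The three conditions** (Section 6). The first is unnecessary. The second should be replaced by $\sigma\approx\eta$ for small noise, whatever the weight (Proposition 10). The third is necessary for every curve and every price process (Theorem 9).

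## 2 Related work

**Optimal market making:** Zero-profit prices go back to Glosten and Milgrom [10], and size-dependent zero-profit schedules were studied by Glosten [9]. Our model, and the idea of implied dynamics, come from [16], which is the closest work. To our knowledge, the existence and uniqueness of the implied belief have not been studied. Loss-versus-rebalancing [14] shows that a static curve loses to arbitrageurs under a diffusion price. Theorem 9 is a counterpart for noisy traders that needs no martingale or moment assumption.

**Inverse problems and axioms for curves:** Goyal, Ramseyer, Goel and Mazières [11] construct beliefs under which a given curve maximizes the fraction of settled trades. Moallemi, Robinson and Zhu [15] construct a price process under which a given curve has uniform loss. In both settings every sufficiently regular curve has an implied model. Under the zero-profit condition this is far from true. Constant mean curves have axiomatic characterizations [2, 18], whereas here they emerge from Bayes' rule. We describe curves by their value functions as in [1].

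**Posterior means and transforms:** Lemma 1 is a multiplicative version of Tweedie's formula [7]. Recovering a prior from a linear posterior mean is classical [6]. Solving $L(s+h)=M(s)L(s)$ by an infinite product is the standard construction of generalized gamma functions [4, 17, 19]. Theorem 5 uses the random series of Bertoin, Biane and Yor [3], who connected them with the indeterminate lognormal moment problem. Restricting zeros through $|L(z)|\le L(\operatorname{Re}z)$ comes from the theory of ridge functions [13]. The additional constraint we exploit is that one curve must supply a posterior mean at every operating point.

## 3 Preliminaries and model

**Market maker:** A *curve* is a continuous, strictly decreasing demand function $g:(0,\infty)\to(0,\infty)$. At marginal price $p$ the pool holds $g(p)$ units of the asset and $y(p)=-\int_0^p q\,dg(q)<\infty$ units of the numeraire. Reserves that are never traded play no role, so we take $g(\infty)=0$.

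The pool's *value* is $U(p)=pg(p)+y(p)$, and $U'=g$. Its *depth* is $-p^2g'(p)$, the numeraire traded per unit change of log price. A constant mean pool with weight $\theta\in(0,1)$ has $U(p)\propto p^\theta$.

**Trade prices:** Put $X(s)=g(e^s)$ and $Y(s)=y(e^s)$. Then $dY=-e^s\,dX$ and $X(+\infty)=Y(-\infty)=0$. A trade that moves the log marginal price from $a$ to $s$ has average price
$$M_a(s)=\frac{Y(s)-Y(a)}{X(a)-X(s)},\qquad M_a(a)=e^a. \tag{1}$$
This is a weighted average of $e^u$ over $u$ between $a$ and $s$. It is continuous, symmetric in $(a,s)$ and strictly increasing in each argument. Dominated convergence gives
$$\lim_{s\to+\infty}e^{-s}M_a(s)=0,\qquad \lim_{s\to-\infty}e^{-s}M_a(s)=\infty. \tag{2}$$

**Trader behavior:** As in the lognormal model of [16], trader $t$ moves the log marginal price to
$$S_t=\log p^t_{ext}+\eta Z_t.$$
Here $p^t_{ext}>0$ is the hidden external price, and $Z_t$ is standard normal and independent of $p^t_{ext}$ and of the past. We write $h=\eta^2>0$. The external price process is unrestricted. It may have drift and may depend on earlier trades.

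**Objective:** The curve is *optimally efficient at time $t$* if, almost surely,
$$M_{S_{t-1}}(S_t)=E[p^t_{ext}\mid S_1,\dots,S_t]. \tag{3}$$

**Implied beliefs:** An *implied belief at $a$* is a probability law $f$ on $\mathbb R$ such that, for $v\sim f$ and an independent standard normal $Z$,
$$E[e^v\mid v+\eta Z=s]=M_a(s)\quad\text{for all }s.$$
The curve is *rationalizable at $\eta$* if an implied belief exists at almost every $a$.

This is exactly the condition for (3) to be attainable. If (3) holds at some $t\ge2$, then the law of $\log p^t_{ext}$ given $S_{t-1}=a$ is an implied belief for almost every $a$, because $S_{t-1}$ has a positive density. Conversely, start at a point that has an implied belief, and draw each $\log p^t_{ext}$ from an implied belief at $S_{t-1}$. Then (3) holds at all times. The admissible pairs $(a,f)$ form a closed set, so the beliefs can be selected measurably.

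## 4 Difference equation for the implied belief

A *transform* is a function $L(s)=\int e^{s\xi}\,\nu(d\xi)$ that is finite on $\mathbb R$, where $\nu$ is a nonzero positive measure. It is a *transform on $J$* if $\nu$ is supported in $J$. Every transform is entire, is log-convex on $\mathbb R$, and satisfies
$$|L(z)|\le L(\operatorname{Re}z). \tag{4}$$

**Lemma 1.** *An implied belief at $a$ exists if and only if some transform $L$ satisfies*
$$L(s+h)=M_a(s)\,L(s)\qquad(s\in\mathbb R). \tag{5}$$
*Beliefs correspond bijectively to such transforms up to scaling. The belief is the normalized image of $e^{h\xi^2/2}\nu(d\xi)$ under $v=h\xi$.*

*Proof.* Let $\phi$ be the $N(0,h)$ density. Given a law $f$, put
$$L(s)=\int e^{sv/h-v^2/2h}f(dv).$$
The signal $v+\eta Z$ has density $\phi L$, and the posterior mean of $e^v$ is $L(s+h)/L(s)$.

Conversely, given a solution $L$, the unnormalized measure in the statement has mass $\int\phi L$ by Tonelli's theorem. By (5),
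$$\frac{(\phi L)(s+h)}{(\phi L)(s)}=e^{-s-h/2}M_a(s).$$
By (2), $\phi L$ decays at least geometrically in both directions, so the mass is finite. ∎

Exchanging the two assets replaces $(X(s),Y(s))$ by $(Y(-s),X(-s))$. This preserves rationalizability at $\eta$, because $L(h-s)$ solves (5) for the new curve at $-a$.

**Lemma 2.** *If a curve is rationalizable at some $\eta$, then $X$ and $Y$ extend to meromorphic functions of finite order on $\mathbb C$, with no real poles. They have the same poles with the same orders, and no pole is simple.*

*Proof.* Since $|\log M_a(s)|\le|a|+|s|$, equations (4) and (5) show that $L$ has order at most two. Thus $M_a$ extends meromorphically. Take two points $a\ne a'$ with implied beliefs. By (1),
$$X=\frac{M_aX(a)-M_{a'}X(a')+Y(a)-Y(a')}{M_a-M_{a'}},\qquad Y=Y(a)+M_a\,(X(a)-X). \tag{6}$$
The denominator has no real zero, and this gives the extensions. The claims about poles follow from $Y'=-e^sX'$ and $X=e^{-s}(e^sX+Y)'$. ∎

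Let $\Lambda$ be the group of common periods of $X$ and $Y$. Since $e^s=-Y'/X'$, either $\Lambda=\{0\}$ or $\Lambda=2\pi i n\mathbb Z$ for an integer $n\ge1$. The next lemma prevents the zeros and poles of $M_a$ from cancelling when (5) is iterated. Its proof, and the other deferred proofs, are in the appendices.

**Lemma 3.** *Let a curve be rationalizable at some $\eta$, and fix $c\in\mathbb R$. For all but countably many real $a$, we have $X'(a)\neq0$, and the system*
$$X(z)=X(a),\qquad Y(z+c)=Y(a)$$
*has no solution $z\in\mathbb C$ if $c\ne0$, and only the solutions $z\in a+\Lambda$ if $c=0$.*

## 5 Rationalizable curves

### 5.1 Every noise level

A curve is an *aggregate* if
$$U(p)=\int_{(0,1)}p^\theta\,\mu(d\theta)$$
for a finite positive measure $\mu\neq 0$. This is the curve a trader faces when constant mean pools operate in parallel.

A curve is *polynomial* if $U(p)=\sum_{k=1}^{n-1}c_k\,p^{k/n}$ for some $n\geq 2$ and real $c_k$ of either sign. For such a curve put $w=e^{s/n}$ and $r=e^{a/n}$, and define the Laurent polynomials
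$$A_r(w)=\frac{Y(s)-Y(a)}{w-r},\qquad B_r(w)=\frac{X(a)-X(s)}{w-r}.$$
We call the curve *admissible* if it has such a representation with the following property. For every $r>0$ there is $\lambda\in[0,1]$ such that $(1-\lambda+\lambda w)A_r(w)$ and $(1-\lambda+\lambda w)B_r(w)$ both have nonnegative coefficients.

**Theorem 4.** *For a curve facing lognormal trader noise, the following are equivalent.*

1. *It is rationalizable at every $\eta>0$.*
2. *It is rationalizable at arbitrarily large values of $\eta$.*
3. *It is an aggregate or an admissible polynomial curve.*

**Idea of the proof:** Letting $h\to\infty$ in (5) splits $M_a$ into a ratio of a transform on $[0,1]$ and a transform on $[-1,0]$. Formula (1) is a second expression for the same ratio. By Lemma 3, the two differ by an entire factor once the trivial common zeros are removed. Growth estimates force this factor to be constant, except that it may be affine in $w$ when $\Lambda\ne\{0\}$.

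**The exceptions occur:** Take $U(p)=p^{1/4}-\frac12p^{1/2}+p^{3/4}$. It defines a curve, since $4Y=3w-w^2+w^3$ is strictly increasing. It is not an aggregate, by uniqueness of Laplace transforms. However,
$$4(1+w)A_r(w)=w^3+rw^2+(2+r^2)w+(3-r+r^2),$$
and $B_r(w)=A_{1/r}(1/w)/(rw)$. So the curve is admissible with $\lambda=\frac12$.

### 5.2 Constant mean pools

Let $\epsilon_k,\epsilon_k'$ be independent exponential variables of mean one, and set
$$I_1=\sum_{k\ge0}e^{-k\theta h}\epsilon_k,\qquad I_2=\sum_{k\ge0}e^{-k(1-\theta)h}\epsilon'_k,\qquad W=\frac{1-\theta}{\theta}\,\frac{I_2}{I_1}.$$

**Theorem 5.** *Fix $\theta\in(0,1)$ and $\eta>0$. The weight $I_2^{-1}\exp((\log W)^2/2h)$ has finite mean. Let $f_\theta$ be the law of $\log W$ after reweighting by it. The constant mean pool with weight $\theta$ is optimally efficient at all times under*
$$\log p^t_{ext}=S_{t-1}+J_t,\qquad J_t\text{ i.i.d. with law }f_\theta.$$
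*The implied belief at any given operating point is unique if and only if $\theta$ is irrational.*

For rational weights the proof also produces a discrete belief. The constant product pool has a Gaussian belief as well. The transform $L(s)=e^{s(s-h)/4h}$ solves (5) at $a=0$, and gives
$$J_t\sim N(-\eta^2/2,\ \eta^2). \tag{7}$$
Under (7), the expected external price equals the pool's current marginal price.

### 5.3 A single noise level

Theorem 4 uses large noise. The following obstructions apply at any one noise level, however small.

**Theorem 6.** *Let a curve be rationalizable at some $\eta>0$ under lognormal noise. Then $g$ is real analytic, and:*

1. *There is $\delta>0$ such that $y(p)\ge p^\delta$ for all large $p$ and $g(p)\ge p^{-\delta}$ for all small $p$.*
2. *At every price, $0<-p^2g'(p)\le2\min\{pg(p),\,y(p)\}\le U(p)$.*
3. *If the two reserves satisfy a nontrivial polynomial equation, then the curve is polynomial.*

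A constant product pool has depth $U/4$. Part 2 therefore says that an optimally efficient static curve is never more than four times as deep as a constant product pool of the same value.

The additive Gaussian model of [16] is more rigid. Here prices range over $\mathbb R$, the trader moves the marginal price to $p_{ext}+\eta Z$, and $g:\mathbb R\to\mathbb R$ is continuous and strictly decreasing, with $dy=-p\,dg$. Rationalizability is defined in the same way.

**Theorem 7.** *Under additive Gaussian noise of any fixed level $\eta>0$, such a demand function is rationalizable if and only if it is affine.*

## 6 Implications for AMMs used in practice

**Corollary 8.** *Fix any level $\eta>0$ of lognormal noise.*

1. *The logarithmic market scoring rule $e^{-x}+e^{-y}=1$ is not rationalizable.*
2. *A Uniswap v3 pool with positive liquidity at every price is rationalizable if and only if its liquidity parameter is the same on all ticks.*
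3. *The StableSwap curve [8], $4A(x+y)+D=4AD+D^3/(4xy)$, is not rationalizable for any $A,D>0$.*
4. *The curve $x^\rho+y^\rho=1$, with $0\ne\rho<1$, is rationalizable if and only if $-1/\rho$ is a positive integer.*

*Proof.* In (1), $y(p)=\log(1+p)$ violates Theorem 6(1). In (2), a change of liquidity between ticks violates analyticity, and constant liquidity gives the constant product pool.

In (3), Theorem 6(3) would make $x$ a polynomial in $1/w$ and $y$ a polynomial in $w$. The invariant reads
$$4xy\,\big(4A(x+y)+D-4AD\big)=D^3.$$
Laurent polynomials with a nonzero constant product are monomials. But the last factor contains both positive and negative powers of $w$.

In (4), the reserves are bounded if $\rho>0$, which violates Theorem 6(1). If $\rho<0$, put $m=1-1/\rho>1$. After removing idle reserves,
$$X(s)=(1+e^{-s/m})^{m-1}-1,\qquad U(p)=(1+p^{1/m})^m-1-p.$$
Unless $m$ is an integer, $X$ has a branch point at $\pi im$, contrary to Lemma 2. If $m$ is an integer, the binomial theorem shows that the curve is an aggregate. ∎

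We now return to the three conditions of [16].

**Low latency is not needed:** Theorem 5 and formula (7) are exact at every $\eta$. In particular, the jumps between trades need not be small.

**Feedback is needed:** In these models the external price responds to the previous trader's error. This cannot be avoided.

**Theorem 9.** *Let $t\ge2$ and let the trader noise be lognormal. If $(p^{t-1}_{ext},p^t_{ext})$ is independent of $(Z_{t-1},Z_t)$, then no curve is optimally efficient at time $t$.*

**The weight does not set the noise ratio:** The proof of [16, Theorem 5] matches two price schedules at the operating point. Their slopes there are $\theta$ and $\frac12$, so they agree to first order only when $\theta=\frac12$. In fact the implied jump has asymptotically the same size as the trader noise, for every weight.

**Proposition 10.** *Let $X$ be continuously differentiable near $a$, with $X'(a)\ne0$. If $v_j$ is drawn from an implied belief at $a$ for noise level $\eta_j$, and $\eta_j\to0$, then $(v_j-a)/\eta_j$ converges in law to $N(0,1)$.*

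## 7 Conclusion and Future Work

**One noise level:** We have classified the curves that are rationalizable at every noise level. At a single level we have necessary conditions and sufficient conditions. They settle the curves of Corollary 8, but they are not a full classification. We do not know the best constant in Theorem 6(2).

**Approximate efficiency and fees:** Our results concern the exact condition (3). They do not bound the losses of a curve that fails it. A quantitative version could indicate the fee that such a curve needs.

**Other noise laws:** The proofs rely on the Gaussian likelihood. It remains open which noise laws admit substantially more curves.

## Appendix

Besides the theorems of Picard, Hadamard and Phragmén–Lindelöf, we use three standard facts [5, 12].

- **(T1)** If a quotient of two entire functions of exponential type is entire, then it has exponential type. The same holds for finite order.
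- **(T2)** A nonconstant quotient of entire functions of exponential type takes any given value, including $\infty$, at $O(R)$ points of $\{|z|\le R\}$.
- **(T3)** (Plancherel–Pólya; [5, Section 6.7].) If $H$ is entire of exponential type and $|H|^p$ is integrable on a line for some $p>0$, then $H$ is bounded on that line.

### A Proof of Lemma 3

The real zeros of $X'$ are countable, so discard them. Suppose that uncountably many of the remaining $a$ have a forbidden solution $z(a)$. The set of pairs $(z(a),a)$ then contains a non-isolated point $(z_0,a_0)$.

Near $z_0$ define $\tau=X^{-1}\circ X$, using the local inverse of $X$ at $a_0$. Nearby pairs satisfy $\tau(z(a))=a$. By the identity theorem,
$$X(\tau(z))=X(z),\qquad Y(\tau(z))=Y(z+c). \tag{8}$$
Differentiating both identities and dividing gives
$$e^{\tau(z)}=E(z):=e^z\,\frac{Y'(z+c)}{Y'(z)}.$$
If $c=0$, then $\tau(z)-z$ is constant, and (8) puts this constant in $\Lambda$. So $z_0\in a_0+\Lambda$, a contradiction.

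Now let $c\ne0$. As a branch of $\log E$, the function $\tau$ continues along every path that avoids the zeros and poles of $E$, and (8) persists.

**Case 1: $E$ has a zero or pole.** Let its order there be $m\in\mathbb Z\setminus\{0\}$. Then $e^{\tau/m}$ is a local coordinate vanishing at that point. By (8), on a half-plane $\{\operatorname{Re}(s/m)<-R\}$ both $X(s)$ and $Y(s)$ are functions of $\zeta=e^{s/m}$ that are meromorphic at $\zeta=0$.

The $s$-derivative of a nonconstant function of this kind has leading term $C\zeta^j$ with $j\ne0$. Hence
$$X'(s)=Ce^{\gamma s}(1+O(\zeta)),\qquad Y'(s)=-Ce^{(\gamma+1)s}(1+O(\zeta)),$$
where $\gamma$ is real and $\gamma(\gamma+1)\ne0$. Continue $\tau$ far into this half-plane. There
$$\operatorname{Re}\tau(z)=\operatorname{Re}z+(\gamma+1)c+o(1),\qquad \tau'(z)\to1.$$
Taking absolute values in $X'(\tau)\tau'=X'$ gives $e^{\gamma(\gamma+1)c}=1$, a contradiction.

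**Case 2: $E$ has no zero or pole.** Since $E$ has finite order, $\tau$ is a polynomial, and it is nonconstant by (8). Since $E>0$ on $\mathbb R$, it is a real polynomial plus a constant $2\pi ik$ with $k\in\mathbb Z$.

If $\tau$ has degree at least two, or is affine with slope other than $\pm1$, then it has an infinite bounded backward or forward orbit. The function $X$ is constant on that orbit, which is impossible. So $\tau(z)=\pm z+d$, with $\operatorname{Im}d=2\pi k$.

Suppose $\tau(z)=z+d$. Then $d$ and $\bar d$ are periods of $X$, so $\operatorname{Re}d=0$ by monotonicity. Thus $E=e^z$, and $Y'$ has period $c$. This contradicts $Y(-\infty)=0$.

Suppose $\tau(z)=d-z$. Monotonicity gives $k\ne0$. The function $X$ is invariant under both $z\mapsto d-z$ and $z\mapsto\bar d-z$. So $X$ has period $4\pi ik$, and hence so does $Y'$. Moreover,
$$Y'(z+c)=e^{d-2z}\,Y'(z). \tag{9}$$
On $\mathbb R$, this makes $Y'$ the product of $e^{-s^2/c+\kappa s}$, for a real $\kappa$, and a nonnegative periodic function. Integrability at $-\infty$ forces $c>0$. Then $X$ and $Y$ are both bounded on $\mathbb R$.

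It follows that each $\log M_a$ is bounded on $\mathbb R$, so the transforms in (5) have exponential type. By (6) and (T2), $Y'$ has $O(R)$ zeros and poles in $\{|z|\le R\}$. These points are invariant under the lattice generated by $c$ and $4\pi ik$, so there are none. By (T1) and Hadamard's theorem, $Y'$ is the exponential of an affine function. This contradicts (9). ∎

### B Proof of Theorem 4

Clearly 1 implies 2. Consider the following property.

> **(F)** For every $a$, we have $M_a=F/G$ for some transform $F$ on $[0,1]$ and some transform $G$ on $[-1,0]$.

We show that each of 2 and 3 implies (F), and that (F) implies both 1 and 3.

**3 implies (F).** For an aggregate,
$$\frac{Y(s)-Y(a)}{s-a}=\int(1-\theta)e^{\theta a}\int_0^\theta e^{\xi(s-a)}\,d\xi\,\mu(d\theta),$$
$$\frac{X(a)-X(s)}{s-a}=\int\theta e^{(\theta-1)a}\int_{\theta-1}^0e^{\xi(s-a)}\,d\xi\,\mu(d\theta).$$
Take these as $F$ and $G$. For an admissible polynomial curve, take $F=(1-\lambda+\lambda w)A_r$ and $G=(1-\lambda+\lambda w)B_r$. Their exponents in $w=e^{s/n}$ lie in $[0,n-1]$ and $[1-n,0]$ respectively.

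**(F) implies 1.** Fix $a$ and $h$. Define $b_N$ by $e^{b_Nh}=F(-Nh)/G(Nh)$, and put
$$L_N(s)=e^{b_Ns}\prod_{k=1}^N\frac{F(s-kh)}{F(-kh)}\ \prod_{k=0}^{N-1}\frac{G(s+kh)}{G(kh)}. \tag{10}$$
This is the transform of a probability measure. The products telescope:
$$\frac{L_N(s+h)}{L_N(s)}=M_a(s)\,\frac{F(-Nh)}{F(s-Nh)}\,\frac{G(s+Nh)}{G(Nh)}\ \longrightarrow\ M_a(s)\,e^{-\kappa s}.$$
Here $\kappa\ge0$ is the minimum of the support of the measure of $F$, minus the maximum of the support of the measure of $G$.

Since $L_N(0)=1$, the sequence $L_N(jh)$ is bounded for each integer $j$. The measures are therefore tight, with uniformly bounded exponential moments of every order. Along a subsequence, $L_N$ converges pointwise to a transform $L_\infty$. The function $e^{\kappa s(s-h)/2h}$ is the transform of a possibly degenerate Gaussian. Its product with $L_\infty$ is a transform that solves (5), and Lemma 1 applies.

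**2 implies (F).** Choose noise levels $h_j\to\infty$ at which the curve is rationalizable. For almost every $a$, equation (5) has a solution $L_j$ at every one of these levels. Normalize its measure $\nu_j$ to have mass one. For $h=h_j>|a|$,
$$L_j(-h)\le e^h,\qquad L_j(h)=M_a(0),\qquad L_j(2h)\le e^hM_a(0).$$
Let $\tilde\nu_j=e^{h\xi}\nu_j$, which has mass $M_a(0)$. By Markov's inequality, for every $\varepsilon>0$,
$$\nu_j\big([-1-\varepsilon,\varepsilon]^c\big)+\tilde\nu_j\big([-\varepsilon,1+\varepsilon]^c\big)\le 2(1+M_a(0))\,e^{-\varepsilon h}.$$
So along a subsequence $L_j(s)\to G(s)$ and $L_j(s+h_j)\to F(s)$, where $G$ and $F$ are transforms on $[-1,0]$ and $[0,1]$. Equation (5) gives $F=M_aG$. Weak compactness, with the normalization $G(0)=1$, extends the conclusion to every $a$.

**(F) implies 3.** We have shown that (F) implies 1, so Lemmas 2 and 3 apply. By (F) and (6), $X$ and $Y$ are quotients of entire functions of exponential type. In what follows, $a$ avoids the exceptional set of Lemma 3 for $c=0$.

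*Case $\Lambda=\{0\}$.* For a bounded interval $J$, the integral $\int_J|b-u|^{-1/2}\,db$ is bounded uniformly in $u\in\mathbb C$. By Fubini's theorem, for almost every value of $X(a)$,
$$\int_{\mathbb R}|X(a)-X(it)|^{-1/2}(1+|t|)^{-3/2}\,dt<\infty. \tag{11}$$
So (11) holds for a dense set of non-exceptional $a$. For such $a$, set
$$\Pi(s)=\frac{(s-a)G(s)}{X(a)-X(s)}=\frac{(s-a)F(s)}{Y(s)-Y(a)}.$$
At a pole of $\Pi$ both denominators would vanish. By Lemma 3 this happens only at $s=a$, where the zeros are simple. So $\Pi$ is entire, and it has exponential type by (T1).

On $\mathbb R$, $\Pi$ is positive. The first expression shows that it is $O(|s|)$ as $s\to+\infty$, and the second shows the same as $s\to-\infty$.

Suppose that $\Pi$ has at least four zeros, counted with multiplicity. Divide by the corresponding quartic polynomial to obtain an entire function $H$ of exponential type. It tends to zero along the real axis. Since $|G(it)|\le G(0)$, condition (11) makes $|H|^{1/2}$ integrable on the imaginary axis, so $H$ is bounded there by (T3). The Phragmén–Lindelöf principle in each quadrant shows that $H$ is bounded. Hence $H=0$, a contradiction.

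By Hadamard's theorem, $\Pi$ is therefore a polynomial times $e^{\gamma s}$. Positivity on $\mathbb R$ and the growth bounds force $\Pi$ to be a positive constant.

Consequently $(Y(s)-Y(a))/(s-a)$ is a transform on $[0,1]$. Multiply by $|a|$ and let $a\to-\infty$. By weak compactness,
$$Y(s)=\int e^{\theta s}\,\alpha(d\theta)$$
for a finite positive measure $\alpha$ on $[0,1]$. It has no atom at $0$, because $Y(-\infty)=0$. It has no atom at $1$, because $X(s)=\int_s^\infty e^{-u}\,dY(u)$ is finite. Evaluating this integral gives
$$U(p)=\int p^\theta\,\frac{\alpha(d\theta)}{1-\theta}.$$
The representing measure has mass $U(1)<\infty$, so the curve is an aggregate.

*Case $\Lambda=2\pi in\mathbb Z$.* Now $X$ and $Y$ are meromorphic functions of $w=e^{s/n}$ on $\mathbb C\setminus\{0\}$. By (T2), they take each value at finitely many $w$. By Picard's theorem, they are rational in $w$.

Clear denominators in $F=M_aG$. The result is an identity between finite linear combinations of translates, by multiples of $1/n$, of the measures of $F$ and $G$. The rounding map $\xi\mapsto\lfloor n\xi\rfloor/n$ commutes with these translations, and it preserves both $[0,1]$ and $[-1,0]$. After pushing the measures forward by it, we may assume that $F$ is a polynomial in $w$ and $G$ is a polynomial in $1/w$, both with nonnegative coefficients.

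Consider the rational function
$$\Pi(w)=\frac{(w-r)G}{X(a)-X}=\frac{(w-r)F}{Y-Y(a)}.$$
By Lemma 3 it has no pole in $\mathbb C\setminus\{0\}$. It is $O(w)$ at infinity and $O(1)$ at zero, so it is affine. Since it is positive for $w>0$, it is a positive multiple of $1-\lambda+\lambda w$ for some $\lambda\in[0,1]$.

By Lemma 2, a pole of $X$ in $\mathbb C\setminus\{0\}$ would be a multiple zero of $\Pi$. So $X$ and $Y$ are Laurent polynomials. Since $Y(-\infty)=X(+\infty)=0$, the function $Y$ contains only positive powers of $w$, and $X$ only negative powers. The identity $dY=-w^n\,dX$ then shows that the curve is polynomial.

Finally, $\Pi A_r=F$ and $\Pi B_r=G$ have nonnegative coefficients. This proves admissibility for all but countably many $r$, and continuity extends it to every $r$. ∎

### C Proof of Theorem 5

Since $M_a(s)=e^aM_0(s-a)$, beliefs at different operating points are translates of one another. So take $a=0$, where
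$$M_0(s)=\frac{1-\theta}{\theta}\,\frac{e^{\theta s}-1}{1-e^{-(1-\theta)s}}.$$

**Existence.** Write $(x;q)=\prod_{k\ge0}(1-xq^k)$. For $0<q<1$, the series $I=\sum_{k\ge0}q^k\epsilon_k$ has the entire Mellin transform [3]
$$E[I^u]=\Gamma(1+u)\,\frac{(q^{1+u};q)}{(q;q)}.$$
Put $q_1=e^{-\theta h}$, $q_2=e^{-(1-\theta)h}$ and $z=s/h$. By the reflection formula for $\Gamma$, there is $C>0$ such that
$$L^*(s):=E[W^z/I_2]=C\Big(\frac{1-\theta}{\theta}\Big)^z\,\frac{(q_2^z;q_2)\,(q_1^{1-z};q_1)}{\sin\pi z}.$$
Replacing $z$ by $z+1$ multiplies the right side by
$$\frac{1-\theta}{\theta}\,\frac{q_1^{-z}-1}{1-q_2^z}=M_0(s).$$
By Lemma 1, the weight in the statement has finite mean, and $f_\theta$ is an implied belief.

**Irrational weights.** The zeros $2\pi ij/\theta$ and the poles $2\pi ij/(1-\theta)$ of $M_0$, for integers $j\ne0$, all lie at different heights. Iterating (5) shows that every transform $L$ solving it vanishes at
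$$\frac{2\pi ij}{\theta}+kh\quad(k\ge1),\qquad \frac{2\pi ij}{1-\theta}-kh\quad(k\ge0).$$
These are exactly the zeros of $L^*$, and they are simple. So $Q=L/L^*$ is entire and has period $1$ in $z$. It has finite order by (T1).

On the line $\operatorname{Re}z=\frac12$, both products in $L^*$ are bounded away from zero, and $L$ is bounded by (4). Thus $Q=O(e^{\pi|\operatorname{Im}z|})$ on this line and its integer translates. Apply the Phragmén–Lindelöf principle to $Qe^{i\pi z}$ and $Qe^{-i\pi z}$ in the upper and lower half-strips respectively. This extends the bound to the whole plane.

As a function of $\zeta=e^{2\pi iz}$, we then have $Q=O(|\zeta|^{1/2}+|\zeta|^{-1/2})$. So $Q$ is constant, and the belief is unique.

**Rational weights.** If $\theta=m/n$, then (F) holds at $a=0$ with $w=e^{s/n}$ and
$$F=\frac{1-\theta}{\theta}\,(1+w)\sum_{k=0}^{m-1}w^k,\qquad G=(1+w^{-1})\sum_{k=0}^{n-m-1}w^{-k}.$$
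For this pair $\kappa=0$, so $L_\infty$ itself solves (5). Each measure in (10) lives on a coset of $\frac1n\mathbb Z$. Hence $|L_\infty(2\pi in)|=1$, and the resulting belief is discrete. Since $f_\theta$ has a density, the two beliefs differ. ∎

### D Proof of Theorem 6

Analyticity is part of Lemma 2. Put
$$\theta_*=\liminf_{s\to+\infty}\frac{\log Y(s)}{s}.$$
Since $\log M_a(s)=\log Y(s)+O(1)$ as $s\to+\infty$, we have $0\le\theta_*\le1$.

Call $a$ *good* if it has an implied belief and satisfies Lemma 3 for every $c\in h\mathbb Z$. Almost every $a$ is good. For good $a$, let
$$\mathcal N_a=\{z\in\mathbb C: Y(z)=Y(a)\}\setminus(a+\Lambda).$$
All three parts follow from the counting inequality
$$2\pi\sum_{z\in\mathcal N_a}\big(T-|\operatorname{Im}z|\big)_+\le\theta_*T^2\qquad(T>0). \tag{12}$$

**Proof of (12).** Let $L$ be a transform solving (5), and let $\psi=\log L$ on $\mathbb R$.

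Take $z\in\mathcal N_a$. By Lemma 3, $X$ never equals $X(a)$ on $z+h\mathbb Z$. The poles of $X$ and $Y$ cancel in (1). So $M_a$ has no pole on $z+h\mathbb Z$, and it vanishes at $z$. By (5), each pair $(z,k)$ with $z\in\mathcal N_a$ and $k\ge1$ contributes a zero of $L$ at $z+kh$. Multiplicities add when such points coincide.

Let $\mathcal G_B$ be the Green function of the rectangle $\{|\operatorname{Re}u|<B,\ |\operatorname{Im}u|<T\}$, with singularity $-\log|u|$ at the origin, extended by zero outside. Let $\omega$ be harmonic measure from the origin. For real $x$, the Poisson–Jensen formula, inequality (4) and Green's formula give
$$\sum_{L(\zeta)=0}\mathcal G_B(\zeta-x)\le\int\psi(x+\operatorname{Re}u)\,\omega(du)-\psi(x)=\frac1{2\pi}\iint\mathcal G_B(u)\,\psi''(x+\operatorname{Re}u)\,dA(u).$$

Put $K_B(t)=\int\mathcal G_B(x+it)\,dx$, and integrate the inequality over $x\in[0,R]$. Each fixed $z\in\mathcal N_a$ contributes at least $(R/h-O(1))\,K_B(\operatorname{Im}z)$ to the left side. The right side is at most
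$$\frac{\psi'(R+B)-\psi'(-B)}{2\pi}\int K_B(t)\,dt.$$
By convexity and (5), $h\psi'(s)\le\log M_a(s)$. Restrict to a finite subset of $\mathcal N_a$, divide by $R/h$, and take the lower limit as $R\to\infty$. Exhausting $\mathcal N_a$ gives
$$\sum_{z\in\mathcal N_a}K_B(\operatorname{Im}z)\le\frac{\theta_*}{2\pi}\int K_B(t)\,dt.$$
As $B\to\infty$, $\mathcal G_B$ increases to the Green function of the strip. So $K_B$ increases to the solution of $-K''=2\pi\delta_0$ with $K(\pm T)=0$, which is $\pi(T-|t|)_+$. Monotone convergence gives (12).

**Part 1.** Suppose $\theta_*=0$. Then $\mathcal N_a$ is empty for every good $a$, so $Y$ takes uncountably many values exactly once on $\mathbb C/\Lambda$. By Picard's theorem, $Y$ is rational of degree one, in $s$ if $\Lambda=\{0\}$ and in $w$ otherwise.

By Lemma 2, $Y$ has no simple pole at a finite $s$. So it is affine in $s$, $w$ or $1/w$. The condition $Y(-\infty)=0$ leaves only $Y=Cw$, which has $\theta_*>0$. This contradiction proves the claim for $y$. Exchanging the assets proves it for $g$.

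**Part 2.** The points of $\mathcal N_a$ are nonreal and come in conjugate pairs. Taking $T=2\pi$ in (12) gives $4\pi(2\pi-|\operatorname{Im}z|)\le4\pi^2$. So $|\operatorname{Im}z|\ge\pi$ on $\mathcal N_a$.

Thus, on the strip $\Sigma=\{0<\operatorname{Im}s<\pi\}$, the function $Y$ omits $Y(a)$ for every good $a$. By Part 1 these values are dense in $(0,\infty)$. By the open mapping theorem, $Y$ omits all of $[0,\infty]$ on $\Sigma$.

It follows that $Y'>0$ on $\mathbb R$, since near a real critical point $Y$ would take positive values in $\Sigma$. The branch $\arg Y\in(0,2\pi)$ is therefore a bounded harmonic function on $\Sigma$ that tends to zero on the real axis. The maximum principle for bounded functions on a strip gives
$$\arg Y(s)\le2\operatorname{Im}s.$$
Taking the normal derivative on the real axis yields $Y'\le2Y$. Exchanging the assets yields $-X'\le2X$. The claim follows because $Y'=-e^sX'=-p^2g'(p)$.

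**Part 3.** If $X$ and $Y$ satisfy a polynomial equation, then $e^s=-dY/dX$ is algebraic over $\mathbb C(X)$. So $X$ and $Y$ are algebraic over $\mathbb C(e^s)$. They therefore have finitely many distinct translates under $2\pi i\mathbb Z$, which means that $\Lambda=2\pi in\mathbb Z$ for some $n\ge1$. Being algebraic and single-valued in $w=e^{s/n}$, they are rational in $w$.

Let $d$ be the degree of $Y$. For all but finitely many good $a$, the set $\mathcal N_a$ consists of $d-1$ cosets of $\Lambda$. Letting $T\to\infty$ in (12) gives $d-1\le n\theta_*$.

The pole of $Y$ at $w=\infty$ has order $n\theta_*$, so its other poles have total order at most one. By Lemma 2 and $Y(-\infty)=0$, there are none. Hence $X$ and $Y$ are Laurent polynomials, and the curve is polynomial as in Appendix B. ∎

### E Proof of Theorem 7

If $g$ is affine, a trade from $a$ to $p$ has average price $(a+p)/2$. This is the posterior mean for the belief $N(a,h)$.

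Conversely, let $f$ be an implied belief at $a$, and put $L(p)=\int e^{pv/h-v^2/2h}f(dv)$. Then
$$\frac{y(p)-y(a)}{g(a)-g(p)}=h\,\frac{L'(p)}{L(p)}.$$
As in (6), $g$ and $y$ extend meromorphically with no real poles, and $y'=-pg'$.

Discard the countably many $a$ for which $g(a)$ is a critical value of $g$. At any solution $z\ne a$ of $g(z)=g(a)$, comparing residues gives
$$y(a)=y(z)+hk\,g'(z),$$
where the integer $k\ge0$ is the order of vanishing of $L$ at $z$.

Suppose uncountably many $a$ have such a solution. Then uncountably many share the same $k$. As in Appendix A, there is an analytic germ $\tau$, not the identity, with
$$g\circ\tau=g,\qquad y\circ\tau=y+hk\,g'.$$
Differentiation gives $\tau(z)=z-hk\,g''(z)/g'(z)$. So $\tau$ extends meromorphically to $\mathbb C$ and is real on $\mathbb R$. Since $g$ is injective on $\mathbb R$, the identity $g\circ\tau=g$ forces $\tau$ to be the identity, a contradiction.

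Thus $g$ takes uncountably many values exactly once. By Picard's theorem it is a Möbius map. It is real and has no real pole, so it is affine. ∎

### F Proof of Theorem 9

Let $v_1=\log p^{t-1}_{ext}$ and $v_2=\log p^t_{ext}$, and put
$$\Psi(a,s)=\log E\exp\Big(\frac{av_1+sv_2}{h}-\frac{v_1^2+v_2^2}{2h}\Big).$$
This function is finite, smooth and convex. By independence, $(S_{t-1},S_t)$ has density $\varrho(a,s)=\phi(a)\phi(s)e^{\Psi(a,s)}$. The density tends to zero at infinity, because it is a Gaussian convolution of a probability measure.

Suppose (3) holds. Conditioning on $(S_{t-1},S_t)$ and using continuity gives
$$\Psi(a,s+h)=\Psi(a,s)+\log M_a(s)\quad\text{for all }a,s.$$
So $\log M_a(s)$ is smooth. It is symmetric and equals $a$ on the diagonal, so its gradient there is $(\frac12,\frac12)$.

Write $\Phi(a)=\Psi(a,a)$ and $\Delta=(\partial_1-\partial_2)\Psi(a,a)$. Then $\Psi(a,a+h)=\Phi(a)+a$, and $(\partial_1-\partial_2)\Psi(a,a+h)=\Delta$. Using the tangent planes at $(a,a)$ and at $(a,a+h)$ respectively, convexity gives
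$$\Phi(a-\tfrac h2)+a-\tfrac h2=\Psi(a-\tfrac h2,\,a+\tfrac h2)\ge\Phi(a)-\tfrac h2\Delta,$$
$$\Phi(a+\tfrac h2)\ge\Phi(a)+a+\tfrac h2\Delta.$$
Adding these,
$$\Phi(a-\tfrac h2)+\Phi(a+\tfrac h2)-2\Phi(a)\ge\tfrac h2.$$
The same second difference of $a^2/h$ is exactly $h/2$. So $\log\varrho(a,a)=\Phi(a)-a^2/h+\text{const}$ is a convex sequence on $\frac h2\mathbb Z$. A convex sequence cannot tend to $-\infty$ in both directions, which is a contradiction. ∎

### G Proof of Proposition 10

Drop the index $j$. Write $b=\log M_a$ and $\psi=\log L$. The hypothesis on $X$ gives
$$b(s)=a+\tfrac12(s-a)+o(s-a).$$
By convexity and (5), $b(s-h)\le h\psi'(s)\le b(s)$.

Let $\ell(x)$ be the logarithmic derivative of the density of $(v+\eta Z-a)/\eta$. With $s=a+\eta x$, we have $\ell(x)=(h\psi'(s)-s)/\eta$, and so
$$\frac{b(s-h)-s}{\eta}\le\ell(x)\le\frac{b(s)-s}{\eta}.$$
Hence $\ell(x)\to-x/2$ locally uniformly as $\eta\to0$.

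The function $b(s)-s$ has the sign of $a-s$. By the expansion of $b$ and by (2), its absolute value is at least $\delta\min\{|s-a|,1\}$ for some $\delta>0$. For small $\eta$, this gives $\ell\le-\delta$ on $[2,\infty)$ and $\ell\ge\delta$ on $(-\infty,-2]$. The densities therefore have uniform exponential tails, and they converge to the $N(0,2)$ density.

Since $Z$ is independent of $v$, dividing characteristic functions by $e^{-t^2/2}$ shows that $(v-a)/\eta$ converges in law to $N(0,1)$. ∎
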